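# Counting Causal Regimes in Linear Equal-Variance Time Series: A Sharp $d^{3/2}$ Duration Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The CASTOR framework of Rahmani and Frossard models a time series as a sequence of regimes, each with its own causal graph and with Gaussian noise of equal variance. Its guarantees are asymptotic in the regime durations. We determine how short the regimes can be in the worst case. We consider uniformly stable linear models with $d$ variables and a fixed lag, in which distinct regimes differ by at least $w\le 1/2$ in some weight. For a series spanning a bounded number of minimum durations, a minimum duration of order $d^{3/2}/w^4$ is necessary and sufficient to count the regimes. The lower bound holds even if the graphs have bounded degree, the only possible change point is known, and the change reverses at least $d/2$ edges of weight $w$. A polynomial-time test attains the bound, with dense graphs and unknown lagged effects allowed. We also show that a long reference regime helps only after an abrupt transition. For every fixed $\varepsilon>0$, observing it for $d^{2-\varepsilon}/w^4$ steps leaves the duration required of a new regime at order $d^{3/2}/w^4$. Observing it for order $d^2/w^4$ steps lowers that duration to order $d/w^4$, which is optimal.

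## 1 INTRODUCTION

Many multivariate time series (MTS) pass through several regimes with different causal graphs. Before interpreting these graphs, an analyst has to decide how many regimes there are and which segments belong to the same one. CASTOR (Rahmani and Frossard, 2025) learns the regimes and the graphs jointly. It assumes equal noise variances and a minimum regime duration $\zeta$. It lets the causal order change between regimes, and it places no lower bound on the nonzero weights. Its identifiability theorem requires enough data in each regime, and finite-sample bounds are left open.

We ask how far that theorem can be pushed towards short regimes. Existing results suggest that $O(\log d)$ samples should reveal a large change in a sparse graph. This is true when the regimes share a causal order. We show that it fails badly when they do not. The required duration then exceeds even the order $d$ samples that suffice to estimate the whole covariance matrix in operator norm.

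Our results concern stable linear regimes with unit Gaussian noise and a fixed lag, separated by $w\le1/2$ in some weight. The contributions are the following.

- We construct bounded-degree regimes that disagree on the direction of at least $d/2$ edges of weight $w$. No test can tell them apart if the shorter lasts at most $c\,d^{3/2}/w^4$ steps and the longer at most $d^{2-\varepsilon}/w^4$ steps.
- We give a polynomial-time test that needs $C d^{3/2}/w^4$ steps of each regime. For series of length $O(\zeta)$, it yields the number of regimes and their recurrence pattern at the optimal order of $\zeta$.
- We show that once the longer regime lasts $Cd^2/w^4$ steps, the optimal duration of the shorter one drops to order $d/w^4$.

**Related works.** Peters and Bühlmann (2014) proved that equal variances identify a linear Gaussian DAG. Chen et al. (2019) gave a greedy ordering algorithm, which we use as a subroutine. Gao et al. (2022) and Daskalakis et al. (2025) obtained upper and lower bounds for learning one sparse graph. These are logarithmic in $d$ and assume that all nonzero weights are bounded below. Rahmani and Frossard (2025b), Balsells-Rodas et al. (2024) and Hulsman et al. (2026) study identifiability of regime-switching models at the population level.

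The closest finite-sample results compare two models. Wang et al. (2018) and Ghoshal and Honorio (2019) estimate the difference between DAGs that share a causal order. The latter prove bounds logarithmic in $d$ and leave changing orders as an open problem. Gangrade et al. (2017) prove logarithmic lower bounds for detecting changes in undirected models. General covariance tests (Li and Chen, 2012; Cai and Ma, 2013) use order $d/\|\Delta\|_F^2$ samples to detect a difference $\Delta$. In our setting $\|\Delta\|_F^2$ can be of order $w^4/d$, where this guarantee is only $d^2/w^4$.

Our lower bound combines the second-moment method (Ingster and Suslina, 2003) with moment matching (Lepski et al., 1999). The moments are matched through a parity identity going back to Prouhet (1851), used in the spirit of the threshold-degree bounds of Minsky and Papert (1969). What is new is their realization by acyclic models with exactly equal noise variances, and the matching tests.

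## 2 FRAMEWORK

This section fixes the notation, the model and the comparison problem.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise maximum norms, and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. The submatrix with rows $S$ and columns $S'$ is $X[S,S']$, and $X[S]=X[S,S]$. The $e_i$ are coordinate vectors. Positive constants $c,C$ may change between lines. They depend only on the fixed parameters $L,\varepsilon,\alpha,J$ below, never on $d$, $w$ or the durations. A symmetric matrix is *well conditioned* if its eigenvalues lie in $[c,C]$.

**Definition 1 (Regime).** Fix a maximum lag $L\ge1$. A regime is a matrix $W=[A_0,\dots,A_L]$ with $d\times d$ blocks, such that $A_0$ is the weight matrix of a DAG and $\sum_{\tau}\|A_\tau\|\le 3/4$. The entry $(A_\tau)_{ji}$ is the weight of $x^i_{t-\tau}\to x^j_t$. Two regimes are *$w$-separated* if $\|W-W'\|_{\max}\ge w$.

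**MTS with multiple regimes.** We set $x_t=0$ for $t\le0$. When $W$ is active at time $t$,

$$x_t=A_0x_t+\sum_{\tau=1}^LA_\tau x_{t-\tau}+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,I)\ \text{independently}.\tag{1}$$

This is the linear model of CASTOR with a uniform stability bound. A *run* is a maximal time interval with one active regime. Regimes may recur, and $K$ is the number of distinct ones. If the lagged blocks vanish, the samples are independent with precision matrix

$$\Omega(A_0)=(I-A_0)^\top(I-A_0).$$

**Comparing two segments.** We are given two disjoint time intervals of lengths $N\ge n$, each contained in a run. Their regimes $W$ and $W'$ are unknown. A test must decide between

$$H_0:\ W=W'\qquad\text{and}\qquad H_1:\ W,W'\text{ are $w$-separated}.$$

Throughout, $0<w\le1/2$.

## 3 A HIDDEN REGIME CHANGE AND TWO TESTS

Section 3.1 explains the difficulty. Sections 3.2 to 3.4 build the hard instances, and Section 3.5 describes the tests.

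### 3.1 Challenges of the comparison problem

The $i$th diagonal entry of $\Omega(A_0)$ is one plus the sum of the squared weights leaving $i$. Reversing an isolated edge of weight $w$ therefore moves a mass $w^2$ between two diagonal entries, which is easy to see.

We hide this signal in three steps. First, a chain spreads the mass over order $d$ entries. Second, weak edges randomize the resulting changes so that they have mean zero. Detecting order $d$ centered changes of size $w^2/d$ takes order $d^{3/2}/w^4$ samples. However, acyclicity forces these changes to depend on the first regime, so a long first regime could reveal where to look. The third step hides that dependence from all low-order moments.

### 3.2 The chain

Fix an integer $k\ge1$ and let $d$ be large. Each gadget of Section 3.3 has $\kappa$ nodes, where $\kappa$ depends only on $k$. We use $M=\lfloor d/(2\kappa+4)\rfloor$ gadgets and a chain $c_1,\dots,c_\ell$ with $\ell=d-\kappa M$. Thus $\ell-2M\ge d/2$. Gadget $g$ has two distinguished nodes, its *ports* $u_g$ and $v_g$.

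Let $\delta>0$ solve $w^2=1-(1+\delta)^{-(M-1)}+\delta$. Then $1+(M-1)\delta\le(1-w^2)^{-1}$, so

$$\delta\le Cw^2/d.\tag{2}$$

Define weights $a_s=a_{\ell-s}\in[0,w]$ by

$$a_s^2=1-(1+\delta)^{-s}\quad(0\le s<M),\qquad a_s=w\quad(M\le s\le \ell-M).$$

The weight matrix $B$ has the following edges.

| Edge | Weight | Range |
|---|---|---|
| $c_s\to c_{s+1}$ | $a_s$ | $1\le s<\ell$ |
| $u_g\to c_g$ | $\sqrt\delta$ | $1\le g\le M$ |
| $c_{g-1}\to u_g$ | $a_{g-1}\sqrt\delta$ | $2\le g\le M$ |
| $c_{\ell+1-g}\to v_g$ | $\sqrt\delta$ | $1\le g\le M$ |

Let $B'$ be its image under the mirror map $c_s\leftrightarrow c_{\ell+1-s}$, $u_g\leftrightarrow v_g$. Both are acyclic, and $B'$ reverses the whole chain.

### 3.3 The gadgets

All edges inside a gadget have weight $2\sqrt\delta$.

**Paths.** Let $z$ be a nonzero vector in $\{0,1\}^{k+1}$ or in $\{0,-1\}^{k+1}$, and put $z_0=z_{k+2}=0$. It orients a path whose edges are numbered $0,\dots,k+2$ from left to right:

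- if $z\ge0$, edge $a$ points right exactly when $z_a=1$;
- if $z\le0$, edge $a$ points left exactly when $z_a=-1$.

The two end edges point the same way, and some other edge points the opposite way. In both cases, the node between edges $a-1$ and $a$ has out-degree

$$1+z_a-z_{a-1}.\tag{3}$$

**Cells.** Let $\mathcal O$ be the set of vectors in $\{0,1\}^{k+1}$ with odd sum, and $\mathcal E$ the set of nonzero vectors with even sum. Define

$$\mathcal Z_+=\mathcal O\cup(-\mathcal E),\qquad \mathcal Z_-=\mathcal E\cup(-\mathcal O).$$

A *cell* joins a left and a right endpoint by one *main edge* and by $2^{k+1}-1$ internally disjoint paths. In a cell of sign $+$, the main edge points right, and the elements of $\mathcal Z_+$ are assigned to the paths by a uniformly random bijection. In a cell of sign $-$, the main edge points left and $\mathcal Z_-$ is used. Since $|\mathcal O|=2^k$ and $|\mathcal E|=2^k-1$, each endpoint has out-degree $2^k$ within the cell, whatever the sign.

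**Gadgets.** Gadget $g$ consists of four cells in series, with endpoints $b_0=u_g,b_1,b_2,b_3,b_4=v_g$. Draw $f_g$ uniformly from $\{1,2,3,4\}$. Given $f_g$, draw the four cells independently, with the signs in the middle column below. This is the *first orientation*. The *second orientation* reverses the main edge of cell $f_g$ and changes nothing else.

| $f_g$ | Main edges, first orientation | Main edges, second orientation |
|---|---|---|
| 1 | $-+--$ | $++--$ |
| 2 | $--+-$ | $-++-$ |
| 3 | $-+--$ | $-++-$ |
| 4 | $-+--$ | $-+-+$ |

Different gadgets are independent. Let $H$ and $H'$ be the weight matrices of all gadgets in the first and second orientations.

### 3.4 The two regimes

Lemma 2 in Appendix A provides a topological order of $B+H$. Let $X$ be $B+H$ with the rows of chain nodes set to zero. Let $F$ be the strictly lower triangular part of $X^\top X$ in that order. The edges in $F$ cancel the precision entries created by common children. Define $F'$ from $B'+H'$ in the same way. The regimes $W,W'$ have no lagged effects, and their instantaneous weights are

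$$A=B+H+F,\qquad A'=B'+H'+F'.\tag{4}$$

### 3.5 The tests

Let $y_t=(x_t,\dots,x_{t-L})$. Write $V$ for its $d$ present coordinates and $\mathcal P$ for its past coordinates. Let $\Gamma$ and $\Gamma'$ be its stationary covariances under $W$ and $W'$.

The following definitions apply to any positive definite matrix $\Gamma$ of this size. For $S\subseteq V$, put

$$h_\Gamma(S)=\log\det\Gamma[S\cup\mathcal P]-\log\det\Gamma[\mathcal P],\qquad G_\Gamma(S)=\Gamma[S\cup\mathcal P]^{-1}-\Gamma[\mathcal P]^{-1},$$

where the inverses are padded with zeros. Given an order of $V$, regress each coordinate $i$ on its predecessors and on $\mathcal P$. Write the residual as $r_i^\top y$ and its variance as $\nu_i$. A *prefix* is an initial segment of the order, possibly empty. For a prefix $S$, we have $h_\Gamma(S)=\sum_{i\in S}\log\nu_i$.

Each estimate below averages $y_ty_t^\top$ over its own block of consecutive times. The samples used by a block are preceded by $\lfloor n/8\rfloor$ unused samples of the same segment. The thresholds involve small constants $c_1,c_2$.

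**Test 1.** All blocks have $m=\lfloor n/8\rfloor$ terms.

1. Compute a pilot estimate $\hat\Gamma$ from the first segment.
2. Order $V$ greedily, as in Chen et al. (2019). At each step, append the node with the smallest residual variance under $\hat\Gamma$, given $\mathcal P$ and the nodes already chosen. Call the resulting residual vectors and variances $\hat r_i,\hat\nu_i$.
3. On the space of symmetric matrices, let $\Pi$ be the orthogonal projection onto the span of the $d$ matrices $\hat r_i\hat r_i^\top$.
4. From two further blocks in each segment, form two estimates $\Delta_1,\Delta_2$ of $\Gamma'-\Gamma$. Reject $H_0$ if
$$Z_1=d\,\langle\Pi\Delta_1,\Pi\Delta_2\rangle+\sqrt d\,\langle\Delta_1,\Delta_2\rangle>c_1w^4 .$$

The greedy order need not be a causal order. Lemma 5 shows that its residuals nevertheless capture the relevant directions accurately enough.

**Test 2.** Shorten the first segment to length $dn$ if it is longer. Compute $\hat\Gamma$ and $\hat\Gamma'$ from the two segments, with $\lfloor N/8\rfloor$ and $\lfloor n/8\rfloor$ terms. Choose an order that minimizes the maximum of $h_{\hat\Gamma}$ over its prefixes. Reject $H_0$ if

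$$Z_2=\|\hat\Gamma'-\hat\Gamma\|^2+\max_{S\text{ prefix}}\langle G_{\hat\Gamma}(S),\hat\Gamma'-\hat\Gamma\rangle>c_2w^2 .$$

Either test may answer arbitrarily if $\hat\Gamma$ is singular. Test 1 runs in polynomial time. We make no such claim for Test 2.

## 4 DURATION RESULTS

We first state the lower bound.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there are $c,q,d_0>0$ with the following property. Let $d\ge d_0$, $w\in(0,1/2]$ and $N\ge n$. Assume that either*

*(i) $n\le c\,d^{3/2}/w^4$ and $N\le d^{2-\varepsilon}/w^4$, or*

*(ii) $n\le c\,d/w^4$.*

*Then there is a random pair of regimes $(W,W')$, of degree at most $q$, such that $W'$ reverses at least $d/2$ edges of weight $w$ of $W$, and the following two laws are within total variation distance $1/10$:*

- *the law of a series that follows $W$ for $N+n$ steps;*
- *the law of a series that follows $W$ for $N$ steps and then $W'$ for $n$ steps.*

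*Consequently, the worst-case errors of any test under $H_0$ and $H_1$ sum to at least $9/10$.*

The proof is in Appendix A. The instances have no lagged edges, but this is inessential. The invertible filter $\tilde x_t=\tilde x_{t-1}/10+x_t$ preserves total variation and turns them into regimes with $A_1=(I-A_0)/10$.

The next theorem matches both bounds on $n$ up to constants. It assumes no sparsity, and the lagged weights are unknown.

**Theorem 2.** *For every $L$ and $\alpha\in(0,1)$ there are $C_0,c_1,c_2>0$ such that the following hold for all $d$, all $w\in(0,1/2]$ and all regimes of Definition 1.*

*(i) If $n\ge C_0d^{3/2}/w^4$, both error probabilities of Test 1 are at most $\alpha$.*

*(ii) If $N\ge C_0d^2/w^4$ and $n\ge C_0d/w^4$, both error probabilities of Test 2 are at most $\alpha$.*

The proof is in Appendix B. Together, the theorems determine the minimum duration needed to count regimes when the change points are unknown.

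**Corollary 1.** *Fix $L$ and $J\ge2$, and let $d$ be large. Consider series (1) of length $T\in[2\zeta,J\zeta]$, in which every run lasts at least $\zeta$ steps and distinct regimes are $w$-separated.*

*(i) If $\zeta\ge Cd^{3/2}/w^4$, a polynomial-time procedure recovers $K$ and the sequence of regime labels of the runs, up to renaming, with probability at least $0.9$.*

*(ii) If $\zeta\le c\,d^{3/2}/w^4$, every estimator of $K$ fails with probability at least $0.45$ on some such model with $K\le2$ and bounded degree.*

The proof is in Appendix C.

The change of causal order is essential to the lower bound. Suppose that $W,W'$ share an order and have in-degree at most $q$. Regressing a node on the union of its two parent sets returns its true weights in both regimes. Since $\Gamma,\Gamma'$ are well conditioned, $w$-separation forces some entry of $\Gamma'-\Gamma$ to have size at least $cw/q$. By the concentration bound (9) below, an entrywise comparison then succeeds with $O(q^2w^{-2}\log d)$ samples.

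## 5 CONCLUSION

For stable linear regimes with equal noise variances, in a series spanning boundedly many minimum durations, the number of regimes can be recovered at durations of order $d^{3/2}/w^4$ and not below. Bounded degree does not change this order. A long reference regime lowers the duration needed for a comparison to order $d/w^4$, and we locate that transition up to a factor $d^\varepsilon$. These are worst-case statements for large $d$. The hard instances contain weak edges, so they do not conflict with logarithmic bounds that assume a minimum edge weight.

## References

- Balsells-Rodas, C., Wang, Y., and Li, Y. (2024). On the identifiability of switching dynamical systems. *ICML*.
- Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli*, 19.
- Chen, W., Drton, M., and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika*, 106.
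- Daskalakis, C., Kandiros, V., and Yao, R. (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.
- Gangrade, A., Nazer, B., and Saligrama, V. (2017). Lower bounds for two-sample structural change detection in Ising and Gaussian models. arXiv:1710.10366.
- Gao, M., Tai, W. M., and Aragam, B. (2022). Optimal estimation of Gaussian DAG models. *AISTATS*.
- Ghoshal, A. and Honorio, J. (2019). Direct estimation of difference between structural equation models in high dimensions. arXiv:1906.12024 (a later version is with K. Bello).
- Hulsman, R., Balsells-Rodas, C., and Magliacane, S. (2026). Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231.
- Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.
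- Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Annals of Statistics*, 40.
- Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press.
- Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101.
- Prouhet, E. (1851). Mémoire sur quelques relations entre les puissances des nombres. *C. R. Acad. Sci. Paris*, 33.
- Rahmani, A. and Frossard, P. (2025). Causal temporal regime structure learning. *AISTATS*. arXiv:2311.01412.
- Rahmani, A. and Frossard, P. (2025b). Flow based approach for dynamic temporal causal models with non-Gaussian or heteroscedastic noises. arXiv:2506.17065.
- Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18.
- Wang, Y., Squires, C., Belyaeva, A., and Uhler, C. (2018). Direct estimation of differences in causal graphs. *NeurIPS*.

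## A PROOF OF THEOREM 1

We first check that (4) defines regimes and compute their precision matrices. We then match moments, and finally bound the total variation distance.

We use one standard fact. If $\Sigma,\Sigma'$ are well conditioned, the Gaussian Kullback–Leibler formula and Pinsker's inequality give

$$\mathrm{TV}\big(\mathcal N(0,\Sigma)^{\otimes m},\mathcal N(0,\Sigma')^{\otimes m}\big)\le C\sqrt m\,\|\Sigma-\Sigma'\|_F.\tag{5}$$

The same bound holds with the precision matrices on the right.

### A.1 The precision matrices

**Lemma 1.** $\Omega(B')-\Omega(B)=\delta\sum_g\operatorname{diag}(e_{v_g}-e_{u_g})$.

*Proof.* In $\Omega(B)$, the entry $(u_g,c_{g-1})$ receives $-a_{g-1}\sqrt\delta$ from the edge between these nodes and $+a_{g-1}\sqrt\delta$ from their common child $c_g$. It therefore vanishes. The remaining nonzero off-diagonal entries are $-a_s$ at $(c_s,c_{s+1})$, and $-\sqrt\delta$ at $(u_g,c_g)$ and $(v_g,c_{\ell+1-g})$. This pattern is mirror invariant.

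The diagonal entry at $c_s$ is

$$1+a_s^2\big(1+\delta\mathbf 1\{s<M\}\big)+\delta\mathbf 1\{s>\ell-M\}.$$

It equals the entry at $c_{\ell+1-s}$. Indeed, $a_{\ell+1-s}=a_{s-1}$, and

- $(1+\delta)a_s^2=a_{s-1}^2+\delta$ for $1\le s<M$;
- $a_M^2=a_{M-1}^2+\delta$;
- $a_s=a_{s-1}$ for $M<s\le\ell-M$.

Finally, the diagonal entries at $u_g$ and $v_g$ are $1+\delta$ and $1$, and the mirror map exchanges them. ∎

This already proves case (ii). Take $B,B'$ as the two regimes, with $k=1$. By (2) and (5), the total variation distance is at most $C\sqrt{nM}\,\delta\le Cw^2\sqrt{n/d}$. The rest of this appendix treats case (i).

**Lemma 2.** *Each of $B+H$ and $B'+H'$ has a topological order in which, for every port, its parent in the chain (if any) precedes its other parents.*

*Proof.* No path of a cell is a directed path. Hence a directed route between cell endpoints uses only main edges, and each gadget is acyclic.

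We claim that, inside a gadget and in either orientation, neither $v_g$ nor any parent of $v_g$ has a directed route to $u_g$. A parent of $v_g$ is either $b_3$ or an internal node of a path whose two end edges point right. In the second case, a route from that node can leave the path only through $v_g$. Any route to $u_g$ would therefore contain $b_3\to b_2\to b_1\to b_0$. This is impossible, since no pattern in the table has three equal consecutive signs. The same argument applies with $u_g$ and $v_g$ exchanged.

For $B+H$, let $U_g$ consist of $u_g$ and its ancestors inside the gadget. List

$$U_1,\ c_1,\ U_2,\ c_2,\ \dots,\ U_M,\ c_M,\ c_{M+1},\dots,c_\ell,$$

followed by all remaining nodes, ordering each group topologically. Every edge points forward. The node $c_{g-1}$ precedes $U_g$. By the claim, $v_g$ and its gadget parents come after the whole chain. For $B'+H'$, reverse the chain and exchange the roles of the ports. ∎

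The matrix $F$ joins pairs of parents of gadget nodes. Among gadget nodes, only ports have a chain parent, and they have at most one. By Lemma 2, $A$ is acyclic and **$F$ vanishes on the rows of chain nodes**. All degrees are bounded in terms of $k$, so

$$\|X\|\le C\sqrt\delta,\qquad\|F\|\le C\delta,\qquad \|A\|\le w+C\sqrt\delta.$$

The same holds for $A'$. Thus $W,W'$ are regimes for large $d$. They disagree on the direction of the $\ell-2M+1\ge d/2$ chain edges of weight $w$.

Let $z$ collect the vectors assigned to all paths, and let $o(z)$ be the vector of out-degrees in $H$. By (3), and because the out-degrees of cell endpoints are constant, $o$ is a fixed affine function of $z$. It does not involve $f=(f_g)_g$. The matrix $H+H^\top=H'+H'^\top$ is deterministic. Define

$$\Omega_z=\Omega(B)-H-H^\top+4\delta\operatorname{diag}o(z).$$

Using the endpoints $b_0,\dots,b_4$ of gadget $g$, also define

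$$\xi_g=4\big(e_{b_{f_g-1}}-e_{b_{f_g}}\big)+e_{v_g}-e_{u_g},\qquad \xi=\sum_g\xi_g .$$

The $\xi_g$ are independent and bounded, and their supports lie in different gadgets. The sum over the four values of $f_g$ telescopes, so $\mathbb E\xi_g=0$.

We claim that

$$\|\Omega(A)-\Omega_z\|_F+\|\Omega(A')-\Omega_z-\delta\operatorname{diag}\xi\|_F\le C\sqrt d\,\delta^{3/2}.\tag{6}$$

Each gadget row of $B$ has at most one nonzero entry, and the off-diagonal part of $X^\top X$ is $F+F^\top$. Hence $\Omega(B+H)=\Omega_z+F+F^\top$. Since $F$ vanishes on chain rows, $(B+H)^\top F=X^\top F$. Expanding gives

$$\Omega(A)=\Omega_z+X^\top F+F^\top X+F^\top F,$$

and the last three terms have operator norm at most $C\delta^{3/2}$.

The same computation applies to $A'$. Reversing the main edge of cell $f_g$ changes the out-degrees by $e_{b_{f_g-1}}-e_{b_{f_g}}$. Together with Lemma 1, this accounts for the term $\delta\operatorname{diag}\xi$ and proves (6).

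### A.2 Matching moments

**Lemma 3.** *All joint moments of degree at most $k$ of the path vectors of a cell are the same for both signs.*

*Proof.* Take a monomial of degree between $1$ and $k$ in $k+1$ coordinates. Some coordinate does not occur in it. Flipping that coordinate is a bijection between the odd and the even vectors of $\{0,1\}^{k+1}$, and it preserves the monomial. The zero vector contributes nothing. So the monomial has the same sum over $\mathcal O$ and $\mathcal E$, and likewise over $-\mathcal O$ and $-\mathcal E$. Thus $\mathcal Z_+$ and $\mathcal Z_-$ have the same size and the same power sums up to degree $k$.

A joint moment under a random bijection is an average, over tuples of distinct elements, of a product of monomials. Inclusion–exclusion over coincidences expresses it through the size of the set and its power sums of degree at most $k$. ∎

### A.3 Bounding the total variation distance

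Take $k=\lceil2/\varepsilon\rceil$ and put $m=N+n\le2d^{2-\varepsilon}/w^4$. For large $d$, all precision matrices below are well conditioned.

**Step 1: removing the remainder.** Replace $\Omega(A)$ by $\Omega_z$, and $\Omega(A')$ by $\Omega_z+\delta\operatorname{diag}\xi$. By (2), (5) and (6), this changes each of the two laws by at most $C\sqrt{md\delta^3}\le Cd^{-\varepsilon/2}$.

**Step 2: making $z$ independent of $f$.** Condition on $f$ and on the path vectors of all gadgets but one. The remaining path vectors add $\operatorname{diag}\theta$ to the precision matrix of every sample. Here $\theta$ is a linear function of these vectors, is supported on the gadget, and satisfies $\|\theta\|\le C\delta$. The density of the $m$ samples has the form

$$p_\theta=p_0\exp\big(\langle\theta,Y\rangle-\psi(\theta)\big),\qquad Y_i=-\tfrac12\sum_{t=1}^m(x_t^i)^2 .$$

A derivative of $p_\theta$ of order $k+1$, divided by $p_\theta$, is a sum of products indexed by partitions of the $k+1$ differentiations. A singleton block contributes a centered coordinate of $Y$. This is a sum of $m$ independent terms, so its $L^{k+1}(p_\theta)$ norm is at most $C\sqrt m$. A block of size $j\ge2$ contributes a cumulant of $Y$, of size at most $Cm\le Cm^{j/2}$. By Hölder's inequality, every derivative of $p_\theta$ of order $k+1$ has $L^1$ norm at most $Cm^{(k+1)/2}$.

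Hence $p_\theta$ is a polynomial of degree $k$ in $\theta$, up to an $L^1$ error of $C(\delta\sqrt m)^{k+1}$. Now redraw the path vectors of this gadget as if all four cells had sign $+$. By Lemma 3, the expectation of the polynomial is unchanged. Doing this for each gadget in turn changes each of the two laws by at most

$$CM(\delta\sqrt m)^{k+1}\le Cd^{\,1-\varepsilon(k+1)/2}\le Cd^{-\varepsilon/2}.$$

After these replacements, $z$ is independent of $\xi$.

**Step 3: the second moment.** Condition on $z$ and write $\Sigma=\Omega_z^{-1}$. The first $N$ samples now have the same law in both experiments and are independent of the rest. The last $n$ samples have precision $\Omega_z$ in one experiment. In the other, they have precision $\Omega_z+\delta\operatorname{diag}\xi$ with $\xi$ random.

Put $D=\delta\Sigma^{1/2}\operatorname{diag}(\xi)\Sigma^{1/2}$, and define $D'$ from an independent copy $\xi'$. Gaussian integration shows that the chi-square divergence of the mixture from the first law satisfies

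$$1+\chi^2=\mathbb E\left[\frac{\det(I+D)\det(I+D')}{\det(I+D+D')}\right]^{n/2}\le e^{Cnd\delta^3}\,\mathbb E\exp\Big(\frac n2\operatorname{tr}DD'\Big).\tag{7}$$

The inequality uses the second-order expansion of $\log\det$ and $\|D\|,\|D'\|\le C\delta$.

We have $\operatorname{tr}DD'=\delta^2\xi^\top(\Sigma\circ\Sigma)\xi'$, where $\circ$ is the entrywise product. Also $\|(\Sigma\circ\Sigma)\xi'\|^2\le\|\Sigma\|^4\|\xi'\|^2\le Cd$. Conditionally on $\xi'$, apply Hoeffding's lemma to the independent, centered, bounded blocks $\xi_g$. Then (7) gives

$$1+\chi^2\le\exp\big(Cnd\delta^3+Cn^2\delta^4d\big).$$

By (2) and $n\le c\,d^{3/2}/w^4$, the exponent is at most $Cc\,d^{-1/2}+Cc^2$. Use $\mathrm{TV}\le\sqrt{\chi^2}/2$ and average over $z$. For small $c$ and large $d_0$, the three steps together contribute at most $1/10$. ∎

## B PROOF OF THEOREM 2

We first reduce to independent stationary blocks. We then prove two deterministic lemmas and analyze the two tests.

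### B.1 Dependence and concentration

Stack (1) over time as $x=\mathbb Ax+\epsilon$. The $(t,s)$ block of $\mathbb A^j$ has norm at most $(3/4)^j$, and it vanishes unless $0\le t-s\le jL$. Therefore

$$x_t=\sum_{s\le t}\Psi_{t,s}\epsilon_s,\qquad\|\Psi_{t,s}\|\le4(3/4)^{(t-s)/L},\tag{8}$$

where $\Psi_{t,s}$ depends only on the regimes active during $[s,t]$. Both $I-\mathbb A$ and its inverse have bounded norm. So the covariance of any collection of coordinates is well conditioned. The same holds for the stationary process of one regime, and in particular for $\Gamma$ and $\Gamma'$.

For each block, drop from (8) the noise terms that precede its unused gap. The truncated blocks are independent, and they have the same laws as truncated stationary blocks. Truncation changes the joint covariance by at most $Ce^{-cn}$ in operator norm. The tests use at most $2d^2n\le2n^3$ scalar observations. By (5), we may treat the blocks as **independent and stationary** at a cost of $Cn^{3/2}e^{-cn}$ in probability. This is at most $\alpha/3$ for large $C_0$.

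Let $E=\hat\Gamma-\Gamma$ be the error of a block with $m$ terms, and let $G$ be a fixed symmetric matrix. Then $\langle G,E\rangle$ is a centered Gaussian quadratic form. Splitting the times by their residue modulo $L+1$ writes its matrix as a sum of $L+1$ block-diagonal matrices. After whitening, this matrix has Frobenius norm at most $C\|G\|_F/\sqrt m$ and operator norm at most $C\|G\|_F/m$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, for all $s>0$,

$$\mathbb P\Big(|\langle G,E\rangle|>C\|G\|_F\big(\sqrt{s/m}+s/m\big)\Big)\le2e^{-s}.\tag{9}$$

We use three consequences:

- the $L^4$ norm of $\langle G,E\rangle$ is at most $C\|G\|_F/\sqrt m$;
- $\mathbb E\|E\|_F^2\le Cd^2/m$;
- for $m\ge d$, a $1/4$-net of the sphere gives $\|E\|\le C\sqrt{d/m}$ with any prescribed constant probability.

In particular, $\hat\Gamma$ is well conditioned with that probability when $C_0$ is large.

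### B.2 Two deterministic lemmas

The map $\Gamma\mapsto h_\Gamma(S)$ is the log-determinant of a Schur complement, so it is concave. Its gradient is $G_\Gamma(S)$. For well conditioned $\Gamma_1,\Gamma_2$, concavity and Taylor's formula give

$$0\le h_{\Gamma_1}(S)+\langle G_{\Gamma_1}(S),\Gamma_2-\Gamma_1\rangle-h_{\Gamma_2}(S)\le C\|\Gamma_2-\Gamma_1\|_F^2.\tag{10}$$

The identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ gives

$$\|G_{\Gamma_1}(S)-G_{\Gamma_2}(S)\|_F\le C\|\Gamma_1-\Gamma_2\|_F.\tag{11}$$

Moreover, $\Gamma^{1/2}G_\Gamma(S)\Gamma^{1/2}$ is an orthogonal projection of rank $|S|$, whose range grows with $S$. So for well conditioned $\Gamma$ and $S\subseteq S'$,

$$\|G_\Gamma(S')-G_\Gamma(S)\|_F^2\le C|S'\setminus S|,\qquad\|G_\Gamma(S)\|_F^2\le Cd.\tag{12}$$

**Lemma 4.** *Let $\Gamma,\Gamma'$ be the stationary covariances of regimes $W,W'$. Then $h_\Gamma\ge0$, with equality on the prefixes of any causal order of $W$. For every order of $V$,*

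$$\|W-W'\|_{\max}^2\le C\Big(\|\Gamma-\Gamma'\|^2+\max_{S\text{ prefix}}h_\Gamma(S)+\max_{S\text{ prefix}}h_{\Gamma'}(S)\Big).$$

*Proof.* Write $A=A_0$ and $\bar S=V\setminus S$. The covariance of $x_t$ given the past is $\Omega(A)^{-1}$, which has determinant one. Jacobi's complementary minor identity and $\det(I-A[\bar S])=1$ give

$$h_\Gamma(S)=\log\det\Omega(A)[\bar S]=\log\det(I+R^\top R),\qquad R=A[S,\bar S]\,(I-A[\bar S])^{-1}.$$

This proves the first claim. Since $\|A[S,\bar S]\|\le\min(1,2\|R\|)$, it also gives

$$\|A[S,\bar S]\|^2\le Ch_\Gamma(S).\tag{13}$$

Fix a node $j$. Let $S$ be its set of predecessors in the given order, and put $S'=S\cup\{j\}$. Split row $j$ of $W$ as $\beta_0+\beta_1$, with supports in $S\cup\mathcal P$ and $V\setminus S'$ respectively. By (13), $\|\beta_1\|^2\le Ch_\Gamma(S')$.

Let $\beta_\Gamma$ be the coefficient vector of the regression of $x_t^j$ on the coordinates $S\cup\mathcal P$. On these coordinates,

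$$\beta_\Gamma-\beta_0=\Gamma[S\cup\mathcal P]^{-1}\operatorname{Cov}\big(y_t[S\cup\mathcal P],\ \beta_1^\top y_t+\epsilon_t^j\big).$$

The noise $\epsilon_t^j$ is uncorrelated with the past. The vector $\gamma=\operatorname{Cov}(x_t,\epsilon^j_t)=(I-A)^{-1}e_j$ has norm at most $4$ and satisfies $(I-A[S])\gamma[S]=A[S,\bar S]\gamma[\bar S]$. So $\|\gamma[S]\|^2\le Ch_\Gamma(S)$ by (13).

It follows that row $j$ of $W$ is within squared distance $C(h_\Gamma(S)+h_\Gamma(S'))$ of $\beta_\Gamma$. The same holds for $W'$ and $\Gamma'$. Finally, $\|\beta_\Gamma-\beta_{\Gamma'}\|\le C\|\Gamma-\Gamma'\|$. ∎

The next lemma is what allows Test 1 to use an incorrect order. The set $S$ need not be a prefix.

**Lemma 5.** *For every positive definite $\Gamma$, every order of $V$ and every $S\subseteq V$,*

$$\Big\|\Gamma^{1/2}\Big(G_\Gamma(S)-\sum_{i\in S}\frac{r_ir_i^\top}{\nu_i}\Big)\Gamma^{1/2}\Big\|_F^2\le2\Big(h_\Gamma(S)-\sum_{i\in S}\log\nu_i\Big).$$

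*Proof.* For $i\in V$, let $\phi_i$ be the component of $\Gamma^{1/2}e_i$ orthogonal to all $\Gamma^{1/2}e_p$ with $p\in\mathcal P$. Applying Gram–Schmidt to the $\phi_i$ in the given order produces the vectors $q_i=\Gamma^{1/2}r_i/\sqrt{\nu_i}$.

The matrix inside the norm is the difference of the orthogonal projections onto $\operatorname{span}\{\phi_i:i\in S\}$ and $\operatorname{span}\{q_i:i\in S\}$. Its squared norm is $2\sum_a\sin^2\vartheta_a$, where the $\vartheta_a$ are the principal angles between these spaces.

The matrix $(\langle q_i,\phi_j\rangle)_{i,j\in S}$ is triangular with diagonal entries $\sqrt{\nu_i}$. The Gram determinant of $(\phi_i)_{i\in S}$ is $e^{h_\Gamma(S)}$. Hence

$$\prod_a\cos^2\vartheta_a=e^{-h_\Gamma(S)}\prod_{i\in S}\nu_i.$$

The inequality $\sin^2\vartheta\le-\log\cos^2\vartheta$ completes the proof. ∎

### B.3 Analysis of Test 1

**The pilot.** Fix a causal order of $W$, and let $r_i^*$ be the vector with $r_i^{*\top}y_t=\epsilon_t^i$. Put $E=\hat\Gamma-\Gamma$ and $\eta_i=|r_i^{*\top}Er_i^*|$. The fourth-moment bound gives $\mathbb E\max_i\eta_i\le Cd^{1/4}/\sqrt m$. Since $m\ge d^{3/2}$, with probability at least $1-\alpha/3$ the matrix $\hat\Gamma$ is well conditioned and

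$$d\max_i\eta_i\le C\sqrt d,\qquad\|E\|_F^2\le C\sqrt d.\tag{14}$$

Condition on such a pilot. The constants below do not depend on $C_0$.

Let $\nu_i^*$ be the residual variances under $\hat\Gamma$ in the causal order. Each is the minimum of $(r_i^*+\beta)^\top\hat\Gamma(r_i^*+\beta)$ over vectors $\beta$ supported on $\mathcal P$ and the predecessors of $i$. For these vectors, $\beta^\top\Gamma r_i^*=0$. Thus $|\nu_i^*-1|\le\eta_i+C\|Er_i^*\|^2$. We have $\nu^*_i\in[c,C]$, and the matrix with columns $r_i^*$ has bounded norm. So (14) gives

$$\sum_i|\log\nu_i^*|\le C\sqrt d.$$

At any step of the greedy algorithm, consider the first unchosen node $j$ in the causal order. All its instantaneous parents have been chosen, so its current residual variance is at most $1+\eta_j$. Hence $\log\hat\nu_i\le\max_j\eta_j$ for all $i$.

Now let $S$ be a prefix of the *causal* order. Both $\sum_i\log\nu_i^*$ and $\sum_i\log\hat\nu_i$ equal $h_{\hat\Gamma}(V)$. Therefore

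$$h_{\hat\Gamma}(S)-\sum_{i\in S}\log\hat\nu_i=\sum_{i\notin S}\big(\log\hat\nu_i-\log\nu_i^*\big)\le C\sqrt d.$$

Apply Lemma 5 to $\hat\Gamma$ and the greedy order, and then use (11) and (14). This yields

$$\|(I-\Pi)G_\Gamma(S)\|_F^2\le C\sqrt d.\tag{15}$$

**The mean.** Put $\Delta=\Gamma'-\Gamma$ and $Q=d\,\Pi+\sqrt d\,I$. Then $Z_1=\langle\Delta_1,Q\Delta_2\rangle$ has mean

$$\mu=d\|\Pi\Delta\|_F^2+\sqrt d\,\|\Delta\|_F^2.$$

Under $H_0$, $\mu=0$. Under $H_1$, apply Lemma 4 to the causal order of $W$. Either $\|\Delta\|^2\ge cw^2$, or some prefix $S$ has $h_{\Gamma'}(S)\ge cw^2$ while $h_\Gamma(S)=0$. In the second case, (10), (12) and (15) give

$$cw^2\le\langle G_\Gamma(S),\Delta\rangle\le C\sqrt d\,\|\Pi\Delta\|_F+Cd^{1/4}\|\Delta\|_F\le C\sqrt\mu.$$

In both cases $\mu\ge2c_1w^4$ for a constant $c_1>0$.

**The variance.** The estimates $\Delta_1,\Delta_2$ are independent and unbiased. Their covariance operators are at most $(C/m)I$. Also $\|Q\|\le2d$. Since $\Pi$ has rank at most $d$ in a space of dimension $O(d^2)$, we have $\operatorname{tr}Q^2\le Cd^3$. Thus

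$$\operatorname{Var}Z_1\le\frac{C\|Q\Delta\|_F^2}m+\frac{C\operatorname{tr}Q^2}{m^2}\le\frac{Cd\mu}m+\frac{Cd^3}{m^2}.$$

For $n\ge C_0d^{3/2}/w^4$ and large $C_0$, Chebyshev's inequality bounds each conditional error probability by $\alpha/3$. This proves (i). ∎

### B.4 Analysis of Test 2

Shortening the first segment preserves the hypothesis on $N$. Put $\eta=d/\sqrt N+\sqrt{d/n}$, so that $\eta\le2w^2/\sqrt{C_0}$. Let $E=\hat\Gamma-\Gamma$ and $E'=\hat\Gamma'-\Gamma'$. We choose the constants so that the bounds below hold together with probability at least $1-2\alpha/3$.

First, $\|E\|_F\le C\eta$ and $\|E'\|\le C\eta$. Next, apply (9) with $s=Cd$, together with (12) and a union bound over the $2^d$ subsets of $V$. This gives $|\langle G_\Gamma(S),E\rangle|\le C\eta$ for all $S$. By (10),

$$\max_{S\subseteq V}|h_{\hat\Gamma}(S)-h_\Gamma(S)|\le C\eta.\tag{16}$$

A causal order of $W$ is a candidate in the minimization. Hence $h_{\hat\Gamma}(S)\le C\eta$ and $h_\Gamma(S)\le C\eta$ on all prefixes of the selected order.

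Condition on $\hat\Gamma$. Each prefix is a disjoint union of dyadic intervals of the selected order, with at most one of each length. By (12), the increment of $\langle G_{\hat\Gamma}(S),E'\rangle$ over an interval of length $2^j$ has $L^4$ norm at most $C\sqrt{2^j/n}$. There are at most $d/2^j$ such intervals. Hence

$$\mathbb E\max_{S\text{ prefix}}|\langle G_{\hat\Gamma}(S),E'\rangle|\le C\sum_{2^j\le d}(d/2^j)^{1/4}\sqrt{2^j/n}\le C\sqrt{d/n}.$$

By Markov's inequality, this maximum is at most $C\eta$ with the required probability.

Under $H_0$, the upper bound in (10) with $\Gamma_1=\hat\Gamma$, together with (16), gives $Z_2\le C\eta$. Under $H_1$, the lower bound in (10) gives, for every prefix,

$$\langle G_{\hat\Gamma}(S),\hat\Gamma'-\hat\Gamma\rangle\ge h_{\Gamma'}(S)-C\eta.$$

Also $\|\Gamma'-\Gamma\|^2\le2\|\hat\Gamma'-\hat\Gamma\|^2+C\eta^2$. Lemma 4 then gives $w^2\le C(Z_2+\eta)$. Choosing $c_2$ small and then $C_0$ large proves (ii). ∎

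## C PROOF OF COROLLARY 1

**Upper bound.** Cut the series into consecutive windows of length $\lfloor\zeta/4\rfloor$, discarding any remainder. There are at most $8J$ windows. Following the terminology of CASTOR, call a window *pure* if it lies inside one run. Apply Test 1 with $\alpha=1/(640J^2)$ to every pair of windows. With probability at least $0.9$, it answers correctly on all pairs of pure windows. Assume this event.

Keep a window if it has two neighbors and the test declares these neighbors equal. The neighbors of an impure window are pure and lie in adjacent runs, so every impure window is discarded. Every run contains three consecutive pure windows, and the middle one is kept. The tests among the kept windows therefore partition them exactly by regime, and every run is represented. The number of classes is $K$. Reading the classes in time order and merging consecutive repetitions gives the label sequence.

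**Lower bound.** Apply Theorem 1(i) with $\varepsilon=1/4$, $n=\zeta$ and $N=T-\zeta$. For large $d$, we have $N\le J\zeta\le d^{7/4}/w^4$. The two laws in that theorem are mixtures of admissible models with $K=1$ and $K=2$ respectively. They are within total variation distance $1/10$, so every estimator fails with probability at least $0.45$ on some model in one of the two mixtures. ∎
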